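# THE RATE IN THE GLIVENKO–CANTELLI THEOREM FOR MIXING SEQUENCES: A PROOF BY COUNTING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,X_2,\dots$ be random vectors in $\mathbb R^p$ with a common distribution function $F$. Inequalities between vectors are understood coordinatewise, and we write

$$F_n(x)=n^{-1}\sum_{i=1}^n 1_{[X_i\le x]},\qquad D_n=\sup_{x\in\mathbb R^p}|F_n(x)-F(x)|.$$

Rahmania [9], continuing work of Sarda and Vieu on $\varphi$-mixing sequences, gave almost sure rates for $F_n-F$ on compact sets when $F$ has a bounded density. The main theorem of [9] concerns sequences that are $\alpha$-mixing at the speed (H3) below. A second theorem concerns absolutely regular sequences.

The difficulty of the main theorem lies in the deviation bound at a single point $x$. In [9] this bound is derived from a Bernstein inequality for mixing sums, quoted from Bosq and Lecoutre [2]. Later inequalities can take its place. That of Bosq [1, Theorem 1.3] is proved by cutting the sample into blocks, coupling the blocks with independent ones, and applying Hoeffding's inequality. Lampert, Ralaivola and Zimin [5] obtain a bound of the same kind by splitting the sample into nearly independent arithmetic progressions. For geometric mixing there is also the finer inequality of Merlevède, Peligrad and Rio [7].

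Our purpose is to show that none of this is needed. If too many observations fall in a set, then too many tuples of well separated observations fall in it. The expected number of such tuples is bounded directly from the definition of $\alpha$, and Markov's inequality gives the deviation bound. There is no splitting of the sample, no coupling, no covariance inequality, no Laplace transform and no appeal to the independent case. Under the mixing assumptions of [9], we obtain the same rate on all of $\mathbb R^p$, with an explicit constant, and with continuous marginals in place of a bounded density.

The ingredients have a history. Schmidt, Siegel and Srinivasan [11] and Linial and Luria [6] prove Chernoff bounds by counting tuples of successes. Counting only tuples of independent events is a device of probabilistic combinatorics; see Erdős and Tetali [3] and Janson and Ruciński [4]. The approximate factorization of separated events goes back to Volkonskii and Rozanov [12], and Panraksa [8] recently used it to estimate the probability of a union. What we add is the combination of these ideas in Lemma 1, and the observation that (H3) absorbs its crude remainder.

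For completeness we also prove the second theorem of [9], using only second moments, continuous marginals and the summability of $\alpha$. Here the method is that of Rio [10, Proposition 7.1], from which Zähle [13] deduced almost sure rates for $p=1$. We carry it out in dimension $p$ and treat time as one more coordinate, as in the Rademacher–Menshov argument.

**2. Results.** Write $\mathcal M_a^b=\sigma(X_i:a\le i\le b)$ and, for $k\ge1$,

$$\alpha(k)=\sup_{j\ge1}\ \sup_{U\in\mathcal M_1^j,\ V\in\mathcal M_{j+k}^\infty}|P(U\cap V)-P(U)P(V)|,\tag{2.1}$$

$$\beta(k)=\sup_{j\ge1}\ E\sup_{V\in\mathcal M_{j+k}^\infty}|P(V\mid\mathcal M_1^j)-P(V)|.$$

Both sequences are nonincreasing, and $\alpha(k)\le\beta(k)$. Stationarity is not assumed. We number the hypotheses as in [9].

(H1) (a) $\beta(k)\to0$; (b) $\alpha(k)\to0$.

(H2) There are integers $1\le m_n\le n$ tending to infinity and a number $\lambda\ge\frac12$ such that $\sum_n n^{1+\lambda p}\beta(m_n)<\infty$.

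(H3) There are integers $1\le k_n\le n$ and a constant $A<\infty$ such that, for all $n$,

$$\frac n{k_n}\,\alpha(k_n)^{2k_n/(3n)}\le A.\tag{2.2}$$

(H4′) The $p$ marginal distribution functions of $F$ are continuous.

The bounded density required in (H4) of [9] implies (H4′). In [9] the sequence $(k_n)$ is also required to increase, which we shall not need.

**Theorem 1.** *Assume (H1b), (H3) and (H4′), and suppose that $\theta_n=(n^{-1}k_n\log n)^{1/2}$ tends to $0$. Then*

$$\limsup_{n\to\infty}\ \theta_n^{-1}D_n\le 4p+9\quad\text{almost surely}.\tag{2.3}$$

**Theorem 2.** *Assume (H4′) and $\sum_k\alpha(k)<\infty$. Then*

$$D_n=o\big(n^{-1/2}(\log n)^{p+2}\big)\quad\text{almost surely}.\tag{2.4}$$

*In particular, under (H1a), (H2) and (H4′), we have $n^{a-1/2}D_n\to0$ almost surely for every $a<1$.*

These statements contain Theorems 1 and 2 of [9]. The latter is printed for $0<a<\frac12$, where it follows from $D_n\le1$, whereas its proof concerns $\frac12<a<1$. Both ranges are covered here.

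**3. Proofs.** Each theorem rests on one lemma and on the usual reduction to a grid, which we give first.

Let $N\ge1$. By (H4′), for each coordinate $j$ there are points $-\infty=t_{j,0}<t_{j,1}<\dots<t_{j,N}=+\infty$ that cut the line into intervals of probability $1/N$ under the $j$th marginal. Let $G_N$ be the product grid, which has $(N+1)^p$ points. The definitions of $F_n$ and $F$ make sense at points with infinite coordinates. Every $x\in\mathbb R^p$ lies between the extreme corners $y\le z$ of a grid cell, and $F(z)-F(y)\le p/N$. Since $F_n$ and $F$ are monotone,

$$D_n\le\max_{x\in G_N}|F_n(x)-F(x)|+p/N.\tag{3.1}$$

**Lemma 1.** *Let $B\subset\mathbb R^p$ be a Borel set, $u=P(X_1\in B)$ and $S=\#\{i\le n:X_i\in B\}$. For all integers $k,r\ge1$ and all $\varepsilon>0$,*

$$P\Big(\Big|\frac Sn-u\Big|\ge\varepsilon+\frac{2kr}n\Big)\le 2(1+\varepsilon)^{-r}+2r\varepsilon^{-r}\alpha(k).\tag{3.2}$$

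*Proof.* Call an ordered tuple $(i_1,\dots,i_r)\in\{1,\dots,n\}^r$ *separated* if any two of its entries differ by at least $k$. Let $Z$ be the number of separated tuples for which $X_{i_1},\dots,X_{i_r}$ all lie in $B$.

Fix a separated tuple, sort its entries increasingly, and let $\pi_s$ be the probability that the first $s$ of the corresponding observations lie in $B$. Then $\pi_1=u$, and $\pi_{s+1}\le u\pi_s+\alpha(k)$ by (2.1). Hence $\pi_r\le u^r+r\alpha(k)$, and

$$EZ\le n^r\big(u^r+r\alpha(k)\big).$$

Now suppose that $S\ge n(u+\varepsilon)+2kr$, and build a separated tuple one entry at a time from the $S$ indices with $X_i\in B$. Each entry rules out fewer than $2k$ indices, so at least $n(u+\varepsilon)$ choices remain at every step. Thus $Z\ge n^r(u+\varepsilon)^r$. By Markov's inequality,

$$P\big(S\ge n(u+\varepsilon)+2kr\big)\le\frac{u^r+r\alpha(k)}{(u+\varepsilon)^r}\le(1+\varepsilon)^{-r}+r\varepsilon^{-r}\alpha(k),$$

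where the last step uses $0\le u\le1$. The same bound for the complement of $B$ gives the lower tail. ∎

The second lemma is Rio's random sign argument [10], and is used only for Theorem 2. For a finite set $I$ of indices and a Borel set $B$, put

$$T(I,B)=\sum_{i\in I}\big(1_B(X_i)-P(X_i\in B)\big).$$

**Lemma 2.** *If $B_1,\dots,B_m$ form a Borel partition of $\mathbb R^p$, then*

$$\sum_{s=1}^m E\,T(I,B_s)^2\le K|I|,\qquad\text{where } K=1+8\sum_{k\ge1}\alpha(k).\tag{3.3}$$

*Proof.* For any Borel set $B$, expanding the square and using (2.1) gives $E\,T(I,B)^2\le K|I|/4$. Given signs $\sigma_s=\pm1$, let $B$ be the union of the $B_s$ with $\sigma_s=1$. Since $\sum_sT(I,B_s)=0$, we have $\sum_s\sigma_sT(I,B_s)=2T(I,B)$, and so

$$E\Big(\sum_s\sigma_sT(I,B_s)\Big)^2\le K|I|.$$

Averaging over all choices of signs removes the cross terms. ∎

**Proof of Theorem 1.** Write $k=k_n$ and $\theta=\theta_n$, and set

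$$q=n/k=\theta^{-2}\log n,\qquad r=\lceil(2p+4)\theta q\rceil.$$

Since $\theta\to0$, both $q$ and $\theta q$ tend to infinity, and $r\sim(2p+4)\theta q$. We apply Lemma 1 with $\varepsilon=\theta$ and estimate its two terms for large $n$.

As $\theta\le1$, we have

$$(1+\theta)^{-r}\le e^{-\theta r/2}\le n^{-p-2}.$$

By (2.2), $\alpha(k)\le(A/q)^{3q/2}\le e^{-q}$. Also $r\theta^{-r}\le(2/\theta)^r=e^{o(q)}$, because $\theta\log(2/\theta)\to0$. Therefore

$$r\theta^{-r}\alpha(k)\le e^{-q/2}=n^{-1/(2\theta^2)}\le n^{-p-2}.$$

Use (3.2) for the sets $B=\{y:y\le x\}$ with $x\in G_n$, and then (3.1) with $N=n$. This gives

$$P\big(D_n\ge\theta+2r/q+p/n\big)\le4(n+1)^p\,n^{-p-2}.$$

The right side is summable. Since $\theta\ge n^{-1/2}$ for $n\ge3$, the threshold $\theta+2r/q+p/n$ equals $(4p+9+o(1))\theta$. The Borel–Cantelli lemma gives (2.3). ∎

*Remarks.* i) The proof makes no distinction between bounded and unbounded $(k_n)$. For an $m$-dependent sequence one may take $k_n=\min(n,m+1)$, and the rate is $(n^{-1}\log n)^{1/2}$.

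ii) The factor $\varepsilon^{-r}$ makes Lemma 1 weaker than the coupling inequalities when mixing is slow. It is harmless here because it is $e^{o(n/k_n)}$, while (H3) gives $\alpha(k_n)\le e^{-n/k_n}$ for large $n$. This last bound is the only use made of (H3).

**Proof of Theorem 2.** Let $N=2^L$. A *dyadic interval* is a subset of $\{1,\dots,N\}$ of the form $\{h2^l+1,\dots,(h+1)2^l\}$, with $h$ an integer and $0\le l\le L$. On the $j$th axis we associate with it the interval $(t_{j,h2^l},\,t_{j,(h+1)2^l}]\cap\mathbb R$ of the grid $G_N$. A *dyadic box* is a product of $p$ such intervals, one on each axis. Put

$$W_L=\sum_{I,B}T(I,B)^2,$$

where $I$ runs over the dyadic intervals and $B$ over the dyadic boxes.

Fix the level $l$ of $I$ and the $p$ levels of $B$. The corresponding intervals partition $\{1,\dots,N\}$ and the corresponding boxes partition $\mathbb R^p$. There are $(L+1)^{p+1}$ choices of levels, so Lemma 2 gives

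$$EW_L\le K\,2^L(L+1)^{p+1}.$$

The series $\sum_L2^{-L}(L+1)^{-p-3}W_L$ thus has finite expectation, and consequently

$$W_L=o\big(2^L(L+1)^{p+3}\big)\quad\text{almost surely}.\tag{3.4}$$

By binary expansion, every initial segment of $\{1,\dots,N\}$ is a disjoint union of at most $L+1$ dyadic intervals. We apply this to time and to each of the $p$ axes. For $n\le N$ and $x\in G_N$, it shows that $n(F_n(x)-F(x))$ is a sum of terms $T(I,B)$ over at most $(L+1)^{p+1}$ distinct pairs $(I,B)$. The Cauchy–Schwarz inequality, (3.1) and (3.4) now give

$$\max_{n\le2^L}nD_n\le\big((L+1)^{p+1}W_L\big)^{1/2}+p=o\big(2^{L/2}(L+1)^{p+2}\big)\quad\text{almost surely}.$$

Taking $2^{L-1}<n\le2^L$ proves (2.4).

Finally, under (H2) we have $\alpha(n)\le\alpha(m_n)\le\beta(m_n)$, so that $\sum_n\alpha(n)<\infty$. The last assertion of the theorem then follows from (2.4). ∎

## REFERENCES

1. Bosq, D. — *Nonparametric Statistics for Stochastic Processes*, 2nd ed. Lecture Notes in Statistics 110, Springer, 1998.
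2. Bosq, D., Lecoutre, J.P. — *Théorie de l'estimation fonctionnelle.* Economica, 1987.
3. Erdős, P., Tetali, P. — *Representations of integers as the sum of k terms.* Random Structures Algorithms 1, 1990, 245–261.
4. Janson, S., Ruciński, A. — *The infamous upper tail.* Random Structures Algorithms 20, 2002, 317–342.
5. Lampert, C.H., Ralaivola, L., Zimin, A. — *Dependency-dependent bounds for sums of dependent random variables.* arXiv:1811.01404, 2018.
6. Linial, N., Luria, Z. — *Chernoff's inequality – a very elementary proof.* arXiv:1403.7739, 2014.
7. Merlevède, F., Peligrad, M., Rio, E. — *Bernstein inequality and moderate deviations under strong mixing conditions.* High Dimensional Probability V, IMS Collections 5, 2009, 273–292.
8. Panraksa, C. — *Finite-sample Borel–Cantelli inequalities under mixing conditions.* arXiv:2604.23791, 2026.
9. Rahmania, N. — *On the rate of convergence in the Glivenko–Cantelli theorem.* An. Ştiinţ. Univ. "Al. I. Cuza" Iaşi, s. I a, Matematică 37, f. 3, 1991.
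10. Rio, E. — *Théorie asymptotique des processus aléatoires faiblement dépendants.* Springer, 2000.
11. Schmidt, J.P., Siegel, A., Srinivasan, A. — *Chernoff–Hoeffding bounds for applications with limited independence.* SIAM J. Discrete Math. 8, 1995, 223–250.
12. Volkonskii, V.A., Rozanov, Yu.A. — *Some limit theorems for random functions I.* Theory Probab. Appl. 4, 1959, 178–197.
13. Zähle, H. — *Marcinkiewicz–Zygmund and ordinary strong laws for empirical distribution functions and plug-in estimators.* arXiv:1301.0726, 2013.
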